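# ARMS: Sharper Regret and Violation Bounds for Online Learning Multi-Path Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-path sender must learn the round-trip times (RTTs) and bandwidths of $K$ paths while respecting a user's requirement. Cai, Chen, Zhang and Lui model two such requirements by linear programs and state $O(\sqrt{KT\log T})$ bounds on regret and violation over $T$ slots. We give a scheduler with smaller bounds, assuming i.i.d. measurements in $[0,1]$, a feasible program and $T\ge K$. Both metrics are evaluated without cancellation on the probability vector of each slot, because the path-level metrics printed in that work cannot both be sublinear in general. In the maxRTT constrained application, the regret is $O(\sqrt{KT})$ and the violation is $O(\sqrt{T/K}\log K+K\log T)$. In the bandwidth constrained application, the regret is $O(\sqrt{T\log K/K}+K\log T)$ and the violation is $O(\sqrt{KT\log T})$. Suppose further that $T\ge K^3\log K$ and that the number $L$ of preselected paths satisfies $L=1$ or $3L\log K\le K$. Our lower bounds then determine, up to absolute constants, the whole regret–violation frontier of the first application and the minimax regret of the second. For fixed $L$, the violation order in the second application is also necessary for polynomially sublinear regret.**

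***Index Terms*—Constrained bandits, minimax bounds, multi-path scheduling, online learning.**

## I. Introduction

Multi-path transport protocols let one connection use several routes. The scheduler decides which route carries each packet, and it learns about a route only by using it. When the user also limits latency or rate, the scheduler pays for learning twice: it loses utility (*regret*), and it exceeds the limit (*violation*).

The OLMS framework of Cai et al. [1] formalizes this problem for two applications. The *maxRTT constrained* application maximizes bandwidth under a limit on the largest probability-weighted RTT. The *bandwidth constrained* application minimizes that weighted RTT under a limit on bandwidth. Theorem 1 of [1] states the bound $O(\sqrt{KT\log T})$ for regret and violation in both. To our knowledge, general methods for unknown constraints [2]–[6] give no better order than $\sqrt{KT}$ for any of these four quantities when only feasibility is assumed.

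We show that the four quantities have different optimal orders. For the two that involve RTT, the leading term *decreases* with the number of paths. The main obstacle is that reaching this order calls for cautious RTT estimates, while the program may have only one feasible point, which caution would exclude.

We propose Averaged Relaxation Multi-path Scheduling (ARMS). It loosens each constraint by a fraction of the overshoot of its own average schedule. A mixture of that average and the optimal schedule then stays nearly feasible. The resulting orders are listed below, for the metrics of Section II-B.

| Application | Metric | Stated in [1] | ARMS, $T\ge K$ |
|---|---|---|---|
| maxRTT | regret | $\sqrt{KT\log T}$ | $\sqrt{KT}$ |
| maxRTT | violation | $\sqrt{KT\log T}$ | $\sqrt{T/K}\log K+K\log T$ |
| bandwidth | regret | $\sqrt{KT\log T}$ | $\sqrt{T\log K/K}+K\log T$ |
| bandwidth | violation | $\sqrt{KT\log T}$ | $\sqrt{KT\log T}$ |

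Our contributions are as follows.

1. We prove these bounds for bounded i.i.d. measurements and any feasible program. No feasibility margin, safe schedule or knowledge of $T$ is needed (Theorem 1).
2. We prove lower bounds for $L=1$ or $3L\log K\le K$, which match when $T\ge K^3\log K$. The second row is optimal given the first. The fourth is optimal for fixed $L$ among schedulers with polynomially sublinear regret (Theorem 2 and Corollary 1).
3. We identify the instances on which the path-level metrics printed in [1] can both be sublinear. On these instances we remove the factor $\sqrt{\log T}$ from the regret (Proposition 1).

## II. Framework Design

This section fixes the model and the two metrics. Logarithms are natural, $h^+=\max(h,0)$ acts coordinatewise, and $\lesssim$ hides only absolute constants.

### A. Time Slots and Path Characteristics

There are $K\ge2$ paths and an integer $1\le L<K$. The $n$th use of path $i$ returns the $n$th element of an i.i.d. sequence of (RTT, bandwidth) pairs in $[0,1]^2$, with unknown mean $(r_i,b_i)$. Different paths are independent. The two coordinates of a pair may be dependent.

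In [1], a vector $v\in[0,1]^K$ with sum $L$ is rounded to a set of $L$ paths, and the implementation picks one of these at random. With a uniform pick, the path has law $x=v/L$. Accordingly, in slot $t$ the scheduler chooses $x_t$ in
$$\mathcal X=\Big\{x\in[0,1/L]^K:\ \sum_i x_i=1\Big\},$$
draws $p_t\sim x_t$, and observes only the measurement of $p_t$. We call $x_ir_i$ the *load* of path $i$ and write
$$\Phi(x,r)=\max_i x_ir_i .$$

The thresholds $C_r,C_b\ge0$ of [1] become $c_r=C_r/L$ and $c_b=C_b/L$. To express our results in terms of $v$, multiply the bounds by $L$.

### B. General Regret and Violation

An application maximizes a utility $U(x)$ over $\mathcal X$ subject to $G(x)\le0$. We assume this program is feasible and fix an optimum $x^*$. Define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(U(x^*)-U(x_t)\big)^+,\qquad \mathrm{Vio}(T)=\mathbb E\sum_{t=1}^T G(x_t)^+ .\tag{1}$$
The positive parts prevent one slot from compensating for another.

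Definition (1) differs from the definitions printed in [1]. Those keep the optimal value of the program as the benchmark, but evaluate utility and constraint at the single path $p_t$. Call a path *ideal* if its regret and violation terms under those definitions are both zero. If no path is ideal, every slot costs a positive constant, whatever the scheduler does.

This happens in [1, Sec. VI-B], where the benchmark is $0.98$ and every $b_i\le0.6$. So the printed theorem cannot hold as written. (We have not seen the supplementary proofs of [1].) Evaluating the vector, as in (1), is the usual convention for a randomized benchmark [4]. Proposition 1 treats the printed metrics.

## III. Algorithm Design

We first define the path indices and then give the loop shared by both applications.

### A. Path Characteristic Estimation

Put $\ell=\log(2K)$ and $\iota_t=\log(2Kt)$. Let $N_i^t$ count the uses of path $i$ in slots $1,\dots,t$, and let $S_i^t$ be the sum of its RTT measurements in those slots. Let $\hat r_{i,n}$ and $\hat b_{i,n}$ be the means of its first $n$ measurements.

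Path $i$ is *mature* at time $t\ge1$ if $S_i^t\ge2700\,\iota_t$. No path is mature at time $0$. With $n=N_i^t\ge1$, define
$$\bar b_i^t=\min\Big\{1,\ \hat b_{i,n}+\sqrt{\tfrac1n\log^+\!\tfrac{t}{Kn}}\Big\},\qquad \underline b_i^t=\Big(\hat b_{i,n}-\sqrt{2\iota_t/n}\Big)^+,\tag{2}$$
$$\bar r_i^t=\begin{cases}\min\big\{1,\ \big(\sqrt{\hat r_{i,n}}+\sqrt{2\ell/n}\big)^2\big\}&\text{if $i$ is mature},\\ 0&\text{otherwise}.\end{cases}\tag{3}$$
If $n=0$, set $\bar b_i^t=1$ and $\underline b_i^t=\bar r_i^t=0$. The index $\bar b$ is the anytime MOSS index [13], [14].

### B. General Algorithm Design

A parameter $a\in[1,\ell]$ trades bandwidth against load. Let $u=(1/K,\dots,1/K)$. For $t\ge1$, put
$$y_t=\frac1t\sum_{s=1}^t x_s,\qquad \gamma_t=\sqrt{\frac{aK}{t}},\qquad \delta_t=\frac{\ell}{\sqrt{aKt}} .$$
These satisfy
$$t\gamma_t\delta_t=\ell,\qquad \gamma_t/K\le\delta_t.\tag{4}$$

**Algorithm 1: ARMS.** For $t=0,1,2,\dots$:

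1. Compute the indices (2) and (3).
2. If $t<aK$, set $x_{t+1}=u$. Otherwise obtain $x_{t+1}$ from (5) or (6), according to the application, with a fixed rule for ties.
3. Send the packet on $p_{t+1}\sim x_{t+1}$ and record the measurement.

The design rests on the vector $\frac34x^*+\frac14y_t$. A path that has carried little load has spare room in this vector, so a rough RTT estimate suffices. A path that has carried much load has been measured often, so its estimate is precise. Moving a further fraction $\gamma_t$ of the mass to $u$ offsets the remaining error up to order $\delta_t$, and it adds at most $\gamma_t/K$ to any load.

## IV. Applications and Algorithm Analysis

We now specify Step 2 for each application and state the guarantees.

### A. MaxRTT Constrained Multi-path Scheduling

Here $U(x)=x^\top b$ and $G(x)=\Phi(x,r)-c_r$, which is the program in [1, Eq. (5)]. ARMS sets
$$\lambda_t=(1-\gamma_t)c_r+\delta_t+\tfrac14\big(\Phi(y_t,\bar r^t)-c_r\big)^+$$
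and chooses
$$x_{t+1}\in\arg\max\Big\{x^\top\bar b^t:\ x\in\mathcal X,\ \ \Phi(x,\bar r^t)\le\max\big\{\lambda_t,\ \min_{x'\in\mathcal X}\Phi(x',\bar r^t)\big\}\Big\}.\tag{5}$$
This linear program is always feasible.

### B. Bandwidth Constrained Multi-path Scheduling

Here $U(x)=-\Phi(x,r)$ and $G(x)=x^\top b-c_b$, which is the program in [1, Eq. (9)]. ARMS chooses
$$x_{t+1}\in\arg\min\Big\{\Phi(x,\bar r^t):\ x\in\mathcal X,\ \ x^\top\underline b^t\le c_b+\gamma_t+\tfrac14\big(y_t^\top\underline b^t-c_b\big)^+\Big\}.\tag{6}$$
If this program is infeasible, it uses $u$.

### C. Theoretical Guarantee of ARMS

**Theorem 1.** *In the model of Section II, let $1\le L<K\le T$ and let the program be feasible.*

*(a) In the maxRTT constrained application, ARMS with any $a\in[1,\log(2K)]$ satisfies*
$$\mathrm{Reg}(T)\lesssim\sqrt{aKT},\qquad \mathrm{Vio}(T)\lesssim\sqrt{\frac{T}{aK}}\,\log K+K\log T .$$

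*(b) In the bandwidth constrained application, ARMS with $a=\log(2K)$ satisfies*
$$\mathrm{Reg}(T)\lesssim\sqrt{\frac{T\log K}{K}}+K\log T,\qquad \mathrm{Vio}(T)\lesssim\sqrt{KT\log T}.$$

In the lower bounds, an instance consists of the path laws and the threshold. The scheduler may know the threshold and $T$. The hard instances have independent RTT and bandwidth, as assumed in [1].

**Theorem 2.** *Let $T\ge K\log K$, and let $L=1$ or $3L\log K\le K$. Suppose a scheduler has $\mathrm{Reg}(T)\le R$ and $\mathrm{Vio}(T)\le V$ on every feasible instance, where $R,V>0$.*

*(a) In the maxRTT constrained application,*
$$R\gtrsim\sqrt{KT},\qquad V\gtrsim\sqrt{\frac{T\log K}{K}},\qquad RV\gtrsim T\log K.\tag{7}$$

*(b) In the bandwidth constrained application,*
$$R\gtrsim\sqrt{\frac{T\log K}{K}},\qquad V\ge\min\left\{\frac{T}{8L},\ \sqrt{\frac{KT}{64L}\log^+\frac{T}{8L^2R}}\right\}.\tag{8}$$

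**Corollary 1.** *Let $T\ge K^3\log K$, and let $L=1$ or $3L\log K\le K$.*

*(a) In the maxRTT constrained application, (7) describes the achievable pairs $(R,V)$ up to absolute constants.*

*(b) In the bandwidth constrained application, the minimax regret is $\Theta(\sqrt{T\log K/K})$. For fixed $L$ and $\eta\in(0,1)$ and all large $T$, the guarantee $R\le T^{1-\eta}$ forces $V=\Omega(\sqrt{KT\log T})$. ARMS attains both orders at once.*

We finally return to the printed metrics. Even for $L=1$ there may be no ideal path. Examples are $b=r=(1,0)$ with $C_r=1/2$ in the first application, and $r=(1,1)$, $b=(0,0)$ in the second.

**Proposition 1.** *Consider either application with the path-level metrics printed in [1], and let $T\ge K$. Without an ideal path, regret plus violation is $\Omega(T)$ for every scheduler. There is a scheduler, choosing $p_t$ directly, that has regret $O(\sqrt{KT})$ and violation $O(\sqrt{KT\log T})$ on every instance with an ideal path.*

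All proofs are in the appendices.

## V. Related Work

The two programs come from Cai et al. [1], whose scheduler uses Thompson sampling. Our upper bounds concern a different scheduler. Square-root bounds on cancellation-free violation are known for constrained MDPs [2], linear bandits over unknown polytopes [3], and bandits with adversarial losses and stochastic constraints [4]. Recent extensions cover contextual bandits under Slater's condition [5] and linear MDPs without it [6]. These works allow general constraints, and their bounds do not decrease with the number of actions.

Pacchiano et al. [8] combine optimistic rewards with pessimistic costs, and their analysis mixes the optimum with a known safe action. We borrow both ideas. Their regret grows with the inverse margin of that action. Our vector $u$ need not be feasible, and the mixture also contains the scheduler's own average.

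The closest per-arm constraints are those of Baudry et al. [9] and Ben Yahmed et al. [10]. They impose a *lower* bound on each arm's expected revenue, and [9] does so without a feasibility margin. Lattimore et al. [11] learn unknown allocation cut-offs under semi-bandit feedback. Even-Dar et al. [12] study maximum cumulative load under full information.

For path-level metrics, Chen et al. [7] prove an $O(\sqrt{KT\log T})$ bound. Proposition 1 simply combines their eligibility rule with MOSS. The violation bound in (8) adapts their device of moving an arm onto the constraint boundary.

Our MOSS estimates follow [13]–[15], and square-root deviation bounds go back to Okamoto [16]. The bound $R\gtrsim\sqrt{KT}$ is the classical argument of [18], adapted to $\mathcal X$. To our knowledge, the averaged relaxation, the rates that decrease in $K$, and the frontier (7) are new.

## VI. Conclusion and Future Work

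For the metrics (1), ARMS improves three of the four bounds stated in [1]. Under the conditions of Corollary 1, its guarantees cannot be improved in order. We have not shown that the additive term $K\log T$ is needed, and it can dominate when $T<K^3\log K$. The dependence on $L$ in (8) is also open. Our constants are not optimized, and ARMS has not been evaluated in a transport stack.

## Appendix A: Proof of Theorem 1

### A. Concentration

Let $\hat\mu_n$ be the running means of i.i.d. $[0,1]$ variables with mean $\mu$, and let $\mathrm{kl}$ be the Bernoulli divergence. Hoeffding's moment generating function bound [17] and Ville's inequality give
$$\Pr(\exists n\ge m:\hat\mu_n\ge q)\le e^{-m\,\mathrm{kl}(q,\mu)}$$
for real $m>0$ and $q\ge\mu$, and likewise for the lower tail. We have $\mathrm{kl}(q,\mu)\ge2(q-\mu)^2$ and $\mathrm{kl}(q,\mu)\ge(\sqrt q-\sqrt\mu)^2$. Hence, for either sign and $h>0$,
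$$\begin{aligned}\Pr\big(\exists n\ge m:\pm(\hat\mu_n-\mu)\ge h\big)&\le e^{-2mh^2},\\ \Pr\big(\exists n\ge m:\pm(\sqrt{\hat\mu_n}-\sqrt\mu)\ge h\big)&\le e^{-mh^2}.\end{aligned}\tag{9}$$

Suppose $f_i^s\ge0$ is determined by the first $s$ slots and $f_i^s\le F_{i,N_i^s}$ for $0\le s<t$. Since $p_{s+1}\sim x_{s+1}$ and each use of a path increases its counter,
$$\mathbb E\sum_{s<t}x_{s+1,i}f_i^s\le\mathbb E\sum_{0\le n<N_i^t}F_{i,n}.\tag{10}$$

Let $P_i^t=\sum_{s\le t}x_{s,i}r_i$. The increment of $S_i$ in slot $s$ lies in $[0,1]$ and has conditional mean $x_{s,i}r_i$. Since $e^{-h}\le1-h/2$ on $[0,1]$, the process $\exp(P_i^t/2-S_i^t)$ is a supermartingale. Therefore
$$Y:=\max_i\sup_{t\ge0}\big(P_i^t/2-S_i^t\big)\quad\text{satisfies}\quad\Pr(Y>h)\le Ke^{-h},\quad\mathbb EY\le1+\log K.\tag{11}$$

For $t\ge1$, let $\mathcal G_t$ be the event that $Y\le3\iota_t$ and that, for all $i$ and $1\le n\le t$,
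$$\big|\sqrt{\hat r_{i,n}}-\sqrt{r_i}\big|\le\sqrt{3\iota_t/n},\qquad|\hat b_{i,n}-b_i|\le\sqrt{2\iota_t/n}.$$
By (9) and (11), $\Pr(\mathcal G_t^c)\le5Kt(2Kt)^{-3}\le t^{-2}$.

### B. Three Lemmas

**Lemma 1.** *Let $D_i^t=\sum_{s<t}x_{s+1,i}(r_i-\bar r_i^s)^+$. For every scheduler and every $t\ge1$:*

*(a) $\mathbb E(b_i-\bar b_i^t)^+\lesssim\sqrt{K/t}$ for each $i$, and $\mathbb E\,y_t^\top(b-\bar b^t)^+\lesssim\sqrt{K/t}$.*

*(b) $\mathbb E\sum_{s<t}x_{s+1}^\top(\bar b^s-b)^+\lesssim\sqrt{Kt}$ and $\mathbb E\sum_{s<t}x_{s+1}^\top(b-\underline b^s)^+\lesssim\sqrt{Kt\iota_t}$.*

*(c) $\mathbb E\max_iD_i^t\lesssim\iota_t+\sqrt t/K$ and $\mathbb E\sum_iD_i^t\lesssim K\iota_t+\sqrt t/K$.*

*Proof.* Put $m=t/K$.

(a) For $j\ge0$ and $m2^{-j-1}\le n<m2^{-j}$, the radius in $\bar b_i^t$ is at least $\beta_j=\sqrt{2^jj\log2/m}$. Thus
$$(b_i-\bar b_i^t)^+\le\sup_{n\ge m}(b_i-\hat b_{i,n})^++\sum_{j\ge0}\ \sup_{n\ge m2^{-j-1}}(b_i-\hat b_{i,n}-\beta_j)^+ .$$
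By (9), the first term has mean at most $m^{-1/2}$. The $j$th summand exceeds $h$ with probability at most $2^{-j}e^{-m2^{-j}h^2}$, so its mean is at most $2^{-j/2}m^{-1/2}$. Summing proves the first claim.

For the second claim,
$$ty_{t,i}(b_i-\bar b_i^t)^+\le|ty_{t,i}-N_i^t|+\big|N_i^t(\hat b_{i,N_i^t}-b_i)\big|,$$
where the last term is zero if $N_i^t=0$. Each term is the absolute value of a martingale with second moment at most $\mathbb EN_i^t$. The expected sum over $i$ is therefore at most $2\sum_i\sqrt{\mathbb EN_i^t}\le2\sqrt{Kt}$.

(b) Apply (10) and sum over $i$. The terms with $n=0$ contribute at most $\min(K,t)\le\sqrt{Kt}$. Put $\epsilon=\sqrt{K/t}$. For $n\ge1$, either error is at most
$$\epsilon+(|\hat b_{i,n}-b_i|-\epsilon)^++\text{the corresponding radius in (2) at time }t .$$
The middle term has mean at most $2e^{-2n\epsilon^2}/\sqrt n$. So the first two terms contribute $O(t\epsilon+K/\epsilon)=O(\sqrt{Kt})$ in total. The radii of $\bar b$ sum to at most $K\int_0^m\sqrt{\log(m/h)/h}\,dh\lesssim\sqrt{Kt}$. Those of $\underline b$ sum to at most $\sum_i2\sqrt{2\iota_tN_i^t}\lesssim\sqrt{Kt\iota_t}$.

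(c) Let $s<t$ be the last time at which path $i$ is not mature. The terms of $D_i^t$ from times when $i$ is not mature total at most
$$P_i^{s+1}\le2(S_i^s+Y)+1\le5400\iota_t+2Y+1 .$$
By (10) and (9), the remaining terms have expected sum at most
$$\sum_{n=1}^t2\,\mathbb E\Big(\sqrt{r_i}-\sqrt{\hat r_{i,n}}-\sqrt{2\ell/n}\Big)^+\le\sum_{n=1}^t e^{-2\ell}\sqrt{\pi/n}\le\frac{\sqrt t}{K^2}.$$
Sum this last bound over $i$ and use (11). ∎

Let $c=c_r$ in the first application and $c=\Phi(x^*,r)$ in the second. In both, $x_i^*r_i\le c$ for all $i$. Put
$$z_t=\tfrac34x^*+\tfrac14y_t\in\mathcal X,\qquad d_t=\big(\Phi(y_t,r)-c\big)^+,\qquad M_t=\big(\Phi(y_t,\bar r^t)-c\big)^+ .$$

**Lemma 2.** *For each $t\ge1$ there is a random variable $W_t\ge0$ with $\mathbb EW_t^2\lesssim\ell$ such that, on $\mathcal G_t$ and with $w_t=W_t\sqrt{c/t}$,*
$$\Phi(z_t,\bar r^t)\ \le\ Q_t:=c+\tfrac34w_t+\tfrac14M_t\ \le\ c+w_t+\tfrac27d_t .$$

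*Proof.* If $cr_i>0$, set $m_i=ct/(6r_i)$ and
$$\xi_i=\sqrt{m_i}\,\sup_{n\ge m_i}\big(\sqrt{\hat r_{i,n}}-\sqrt{r_i}\big)^+ .$$
Otherwise set $\xi_i=0$. By (9), $\Pr(\xi_i^2>h)\le e^{-h}$, so $\mathbb E\max_i\xi_i^2\le1+\log K$. Take $W_t=6(\max_i\xi_i+\sqrt{2\ell})$.

Work on $\mathcal G_t$. Paths that are not mature have zero estimated load, so fix a mature path $i$ and let $n=N_i^t$. Maturity gives $\sqrt{2\ell/n}\le\sqrt{3\iota_t/n}\le\sqrt{\hat r_{i,n}}/30$. Hence
$$\sqrt{r_i}\ge\tfrac{29}{30}\sqrt{\hat r_{i,n}}>0,\qquad\bar r_i^t\le\big(\tfrac{31}{29}\big)^2r_i\le\tfrac87r_i .$$

*Case 1: $y_{t,i}r_i\le c/2$.* Then $z_{t,i}r_i\le\frac78c$. Both $z_{t,i}\bar r_i^t$ and $y_{t,i}\bar r_i^t$ are at most $c$.

*Case 2: $y_{t,i}r_i>c/2$.* Then $S_i^t\ge P_i^t/2-Y\ge ct/4-S_i^t/900$, so $S_i^t\ge ct/5$. It follows that $nr_i\ge(29/30)^2S_i^t\ge ct/6$. If $c>0$, this means $n\ge m_i$, and so
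$$\bar r_i^t-r_i\le\Big(\sqrt{\bar r_i^t}+\sqrt{r_i}\Big)\frac{\xi_i+\sqrt{2\ell}}{\sqrt{m_i}}\le\frac{r_iW_t}{\sqrt{ct}} .$$
Thus $c\,\bar r_i^t/r_i\le c+w_t$, which also holds when $c=0$. Consequently
$$x_i^*\bar r_i^t\le c+w_t,\qquad y_{t,i}\bar r_i^t\le(c+d_t)\,\bar r_i^t/r_i\le c+w_t+\tfrac87d_t .$$
The first inequality gives $z_{t,i}\bar r_i^t\le\frac34(c+w_t)+\frac14(c+M_t)=Q_t$.

Together, the two cases give $\Phi(z_t,\bar r^t)\le Q_t$ and $M_t\le w_t+\frac87d_t$. ∎

Put $H_t=1+W_t^2/(4\ell)$, so that $\mathbb EH_t\lesssim1$. The AM–GM inequality and (4) give
$$w_t\le\gamma_tc+\delta_t(H_t-1),\qquad w_t\le\delta_t+\gamma_tc\,(H_t-1).\tag{12}$$

**Lemma 3.** *Let $\alpha,\beta\ge0$. If $X_t\le\alpha\sqrt t+\beta t^{1/3}+\frac27\sum_{s=1}^{t-1}X_s/s$ for $1\le t\le T$, then $X_t\le3\alpha\sqrt t+7\beta t^{1/3}$ for these $t$.*

*Proof.* Use induction, with $\sum_{s<t}s^{-1/2}\le2\sqrt t$ and $\sum_{s<t}s^{-2/3}\le3t^{1/3}$. The resulting coefficients are $1+\frac27\cdot6\le3$ and $1+\frac27\cdot21=7$. ∎

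### C. The Four Bounds

Below, $C$ denotes an absolute constant.

*Step 1: Estimated load.* Let $e_t=(\Phi(x_{t+1},\bar r^t)-c)^+$. Then $e_0=0$ and $e_t\le1$. We claim that in both applications, for $t\ge1$,
$$e_t\le\tfrac27d_t+\delta_tH_t\quad\text{on }\mathcal G_t.\tag{13}$$
If $t<aK$, then $e_t\le1/K\le\delta_t$ by (4). Otherwise $\gamma_t\le1$, and $z'_t=(1-\gamma_t)z_t+\gamma_tu$ lies in $\mathcal X$. By Lemma 2, (4) and (12),
$$\Phi(z'_t,\bar r^t)\le(1-\gamma_t)c+w_t+\tfrac27d_t+\delta_t\le c+\tfrac27d_t+\delta_tH_t.\tag{14}$$

In the first application, $\lambda_t=Q_t-\frac34w_t-\gamma_tc+\delta_t$ is also at most the middle expression in (14). Both entries of the maximum in (5) therefore obey the bound (14), which gives (13).

In the second application, $0\le\underline b^t\le b$ on $\mathcal G_t$. Hence
$$z_t'^{\top}\underline b^t\le\tfrac34c_b+\tfrac14y_t^\top\underline b^t+\gamma_t .$$
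So $z'_t$ is feasible in (6), and (13) again follows from (14).

*Step 2: True load.* For every $i$ and $s$,
$$x_{s+1,i}r_i-c\le e_s+x_{s+1,i}(r_i-\bar r_i^s)^+.\tag{15}$$
Let $X_t=\mathbb E[\sum_{s<t}e_s+\max_iD_i^t]$. Summing (15) over $s<t$ shows that $\mathbb Ed_t\le X_t/t$.

For $t\le K$, all vectors so far are uniform, so $D_i^t\le1$. For $t>K$, we have $\iota_t\lesssim t^{1/3}$. In both cases Lemma 1(c) gives $\mathbb E\max_iD_i^t\lesssim t^{1/3}+\sqrt t/K$. Combining this with (13), $\Pr(\mathcal G_s^c)\le s^{-2}$ and $\ell/\sqrt a\ge1$, we obtain
$$X_t\le C\ell\sqrt{\frac t{aK}}+Ct^{1/3}+\frac27\sum_{s=1}^{t-1}\frac{X_s}s .$$
By Lemma 3, $X_T\lesssim\ell\sqrt{T/(aK)}+T^{1/3}$. Moreover $T^{1/3}=(\sqrt{T/K})^{2/3}K^{1/3}\le\sqrt{T/K}+K$, and $\iota_T\le3\log T$. Using (15) and Lemma 1(c) once more,
$$\mathbb E\sum_{t=1}^T\big(\Phi(x_t,r)-c\big)^+\le X_T+\mathbb E\sum_iD_i^T\lesssim\ell\sqrt{\frac T{aK}}+K\log T .$$
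This is the violation bound in (a). With $a=\ell$, it is the regret bound in (b).

*Step 3: Regret in (a).* Let $t\ge aK$ and work on $\mathcal G_t$. By the second inequality in (12),
$$Q_t-\lambda_t=\tfrac34w_t+\gamma_tc-\delta_t\le\gamma_tH_tc\le\gamma_tH_tQ_t .$$
Since $\lambda_t>0$, the number $\theta=(1-\gamma_tH_t)^+$ satisfies $\Phi(\theta z_t,\bar r^t)\le\lambda_t$.

The feasible set of (5) is nonempty and consists of the probability vectors below certain coordinatewise caps. The vector $\theta z_t$ respects these caps and has mass at most one. It can therefore be increased to a feasible vector. As $0\le\bar b^t\le1$, we get $x_{t+1}^\top\bar b^t\ge z_t^\top\bar b^t-\gamma_tH_t$.

Write $\rho_t=((x^*-x_t)^\top b)^+$. Since $x^*-z_t=\frac14(x^*-y_t)$,
$$\rho_{t+1}\le\frac1{4t}\sum_{s\le t}\rho_s+z_t^\top(b-\bar b^t)^++\gamma_tH_t+x_{t+1}^\top(\bar b^t-b)^+ .$$
Among the first $t$ slots, the initial uniform ones cost at most $\min(t,2aK)\le\sqrt{2aKt}$. The events $\mathcal G_s^c$ cost at most $2$ in expectation. Lemma 1(a) and (b) now give
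$$\mathrm{Reg}(t)\le C\sqrt{aKt}+\frac14\sum_{s=1}^{t-1}\frac{\mathrm{Reg}(s)}s .$$
Lemma 3 yields $\mathrm{Reg}(T)\lesssim\sqrt{aKT}$.

*Step 4: Violation in (b).* For $t\ge aK$, program (6) is feasible on $\mathcal G_t$ by Step 1. On that event $\underline b^t\le b$, so
$$G(x_{t+1})^+\le x_{t+1}^\top(b-\underline b^t)^++\gamma_t+\frac1{4t}\sum_{s\le t}G(x_s)^+ .$$
Treat the other slots as in Step 3. Lemma 1(b) and $a\le\iota_T$ give, for $t\le T$,
$$\mathrm{Vio}(t)\le C\sqrt{K\iota_Tt}+\frac14\sum_{s=1}^{t-1}\frac{\mathrm{Vio}(s)}s .$$
Lemma 3 completes the proof. ∎

## Appendix B: Proof of Theorem 2

The hypothesis on $L$ implies $K\ge2L$, $K-L+1\ge2L$ and $L\le K/\log K$.

We use the following standard fact [19]. Suppose two instances differ only in the law of path $j$, and let $D$ be the divergence of the first law from the second. Then every $[0,1]$-valued function $Z$ of the history satisfies
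$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\le D\;\mathbb EN_j^T.\tag{16}$$

### A. Paired Paths

Fix an integer $1\le m\le K/2$, and put
$$\Delta=\sqrt{\frac{m\log(2m)}{480\,T}}\le\frac14 .$$
Arrange $2m$ paths in pairs and draw independent uniform signs $\sigma_1,\dots,\sigma_m$. Pair $j$ has Bernoulli RTTs with means $\frac1{2(1+\sigma_j\Delta)}$ and $\frac1{2(1-\sigma_j\Delta)}$. All other measurements are constants that do not depend on $\sigma$.

For $\nu>0$, let $\mathcal E_t$ be the event that $x_t$ puts mass at least $2m\nu(1-\Delta/4)$ on the paired paths.

**Lemma 4.** *There is an absolute constant $\kappa\in(0,1)$ such that, for every scheduler and $t\le T$, averaging over $\sigma$,*
$$\mathbb E\big(\Phi(x_t,r)-\nu/2\big)^+\ge\kappa\,\frac{\nu\Delta}4\Big(\Pr(\mathcal E_t)-\frac14\Big).$$

*Proof.* Condition on the history up to and including the choice of $x_t$. The likelihood factorizes over the pairs, so the signs remain independent. Let $\Lambda_j$ be the posterior log-odds of $\sigma_j=1$. It is the sum of the log-likelihood ratios observed on pair $j$.

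The two means lie in $[2/5,2/3]$ and differ by at most $16\Delta/15$. Their divergence in either direction is thus at most $6\Delta^2$, which gives $\sum_j\mathbb E\,\sigma_j\Lambda_j\le6\Delta^2T$. Also
$$\mathbb E(-\sigma_j\Lambda_j)^+=\mathbb E\frac{|\Lambda_j|}{1+e^{|\Lambda_j|}}\le\frac1e .$$
With $h=80+\log(2m)$, we obtain $\sum_j\mathbb E|\Lambda_j|\le6\Delta^2T+m=mh/80$. By Markov's inequality, with probability at least $3/4$, at most $m/20$ pairs have $|\Lambda_j|>h$.

Fix a history on which this event and $\mathcal E_t$ both hold. It suffices to show that $\Phi(x_t,r)\ge\frac\nu2(1+\Delta/2)$ with conditional probability at least $\kappa$. If a paired path has $x_{t,i}>\nu(1+2\Delta)$, this holds for either sign.

Otherwise, let $f$ be the fraction of pairs that contain a path with $x_{t,i}\ge\nu(1-\Delta/2)$. The event $\mathcal E_t$ implies
$$f(1+2\Delta)+(1-f)(1-\Delta/2)\ge1-\Delta/4,$$
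so $f\ge1/10$. At least $m/20$ of these pairs have $|\Lambda_j|\le h$. Select one such path in each of them.

Independently across pairs, the selected path has the larger mean with probability at least $1/(1+e^h)\ge e^{-80}/(4m)$. If it does, its load is at least
$$\frac\nu2\cdot\frac{1-\Delta/2}{1-\Delta}\ge\frac\nu2\Big(1+\frac\Delta2\Big).$$
So we may take $\kappa=1-\exp(-e^{-80}/80)$. ∎

### B. The Five Inequalities

*Step 1: The two bounds of order $\sqrt{T\log K/K}$.* Take $m=\lfloor K/2\rfloor$, $\nu=1/K$ and $b=0$. If $K$ is odd, give the unpaired path RTT $1/2$. For every $\sigma$, the vector with coordinates $\nu/(2r_i)$ lies in $\mathcal X$ and has maximum load $\nu/2$.

Hence the first application is feasible with $c_r=\nu/2$, and its violation term is $(\Phi(x_t,r)-\nu/2)^+$. In the second application, this quantity is at most the regret term.

If $\mathcal E_t$ fails, there is an unpaired path with mass above $\nu(1+\Delta/2)$, so the quantity is at least $\nu\Delta/4$. Use this when $\Pr(\mathcal E_t)\le1/2$, and Lemma 4 otherwise. The mean of the quantity is then at least $\kappa\nu\Delta/16$ in every slot. Finally, $T\nu\Delta\gtrsim\sqrt{T\log K/K}$.

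*Step 2: $R\gtrsim\sqrt{KT}$ in (a).* Let $r=0$, $k=K-L+1$ and $\epsilon=\sqrt{k/(48T)}\le1/4$. For a set $B$ of paths, instance $B$ has Bernoulli bandwidths with mean $\frac12+\epsilon$ on $B$ and $\frac12$ elsewhere. Put $Z_j=\frac LT\sum_tx_{t,j}\in[0,1]$.

Draw $B$ uniformly among the sets of size $L-1$, and draw $j$ uniformly outside $B$. Averaged over $j$, we have $\mathbb E_BZ_j\le L/k\le1/2$ and $\mathbb E_BN_j^T\le T/k$. Apply (16) with $D\le6\epsilon^2$, followed by Pinsker's and Jensen's inequalities. The average of $\mathbb E_{B\cup\{j\}}Z_j$ is at most
$$\tfrac12+\sqrt{3\epsilon^2T/k}=\tfrac34 .$$

The regret on $A=B\cup\{j\}$ equals $\epsilon T\big(1-\frac1L\sum_{i\in A}\mathbb E_AZ_i\big)$, and given $A$ the index $j$ is uniform in $A$. Therefore $R\ge\epsilon T/4\gtrsim\sqrt{KT}$.

*Step 3: $RV\gtrsim T\log K$ in (a).* By Step 2, we can fix an absolute constant $C\ge960\cdot16^2$ with $CR^2\ge KT$. Put
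$$m=\Big\lceil\frac{CR^2}{T\log K}\Big\rceil .$$
Then $m\ge K/\log K\ge\max(L,\sqrt K)$ and $m\le2CR^2/(T\log K)$. If $m>K/4$, then $R\gtrsim\sqrt{KT\log K}$, and Step 1 gives the claim.

Otherwise, use $m$ pairs with $\nu=1/(4m)$ and $c_r=\nu/2$. Give the paired paths bandwidth $1$, and give all other paths zero bandwidth and zero RTT. The load constraint caps the paired paths at $\nu(1\pm\Delta)\le1/L$, and these caps sum to $1/2$. The other paths can hold the remaining mass. So the program is feasible with optimal value $1/2$ for every $\sigma$.

A slot in which $\mathcal E_t$ fails has regret at least $\Delta/8$. Since $\log(2m)\ge\frac12\log K$, we have $T\Delta\ge R\sqrt{C/960}\ge16R$. Thus $\sum_t\Pr(\mathcal E_t^c)\le T/2$. Lemma 4 now gives
$$V\ge\frac{\kappa\nu\Delta T}{16}\ge\frac{\kappa R}{4m}\ge\frac{\kappa\,T\log K}{8CR}.$$

*Step 4: Violation in (b).* Put $\epsilon=4LV/T$. If $\epsilon>1/2$, then $V>T/(8L)$ and we are done. Otherwise let $c_b=1/2$. Paths $1,\dots,L$ have RTT $1$ and bandwidth $1/2$. The other paths have RTT $0$ and Bernoulli bandwidth with mean $\frac12+\epsilon$. This instance is feasible.

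Let $J=\sum_t\sum_{i>L}x_{t,i}$. The violation equals $\epsilon\,\mathbb EJ$, so $\mathbb EJ\le V/\epsilon=T/(4L)$. Hence the event $\mathcal A=\{J\le T/(2L)\}$ has probability at least $1/2$. Also, some $j>L$ has $\mathbb EN_j^T\le2V/(\epsilon K)$.

Form a second instance by lowering $b_j$ to $1/2$. Putting mass $1/L$ on $j$ and spreading the rest over the first $L$ paths shows that its optimal load is at most $(1-1/L)/L$. On $\mathcal A$,
$$\sum_t\Phi(x_t,r)\ge\frac{T-J}L\ge T\,\frac{1-1/L}{L}+\frac T{2L^2}.$$
So $\mathcal A$ has probability at most $2L^2R/T$ in the second instance.

Apply (16) with $D\le4\epsilon^2$, and use $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. This gives
$$\frac{32LV^2}{KT}=4\epsilon^2\cdot\frac{2V}{\epsilon K}\ge\frac12\log\frac T{8L^2R},$$
which proves (8). ∎

## Appendix C: Remaining Proofs

*Proof of Corollary 1.* Write $T=\tau K^3\log K$ with $\tau\ge1$. Then
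$$K\log T\lesssim\sqrt\tau\,K\log K=\sqrt{T\log K/K},$$
so the additive terms in Theorem 1 are absorbed.

For (a), necessity is Theorem 2. Conversely, suppose $R\ge\sqrt{KT}$ and take $a=\min\{\ell,R^2/(KT)\}$. Theorem 1(a) gives regret $O(R)$ and violation
$$O\Big(\max\Big\{\sqrt{T\log K/K},\ \frac{T\log K}{R}\Big\}\Big).$$

Part (b) follows from Theorem 1(b) and (8). Indeed $K\log T\lesssim T$, and $\log(T/(8L^2R))\ge\frac\eta2\log T$ for large $T$. ∎

*Proof of Proposition 1.* The first claim was shown in Section II-B. For the second, let $(f,g)=(b,r)$ in the first application and $(f,g)=(1-r,b)$ in the second. Build $\bar f^t$ and $\underline g^t$ by the formulas (2). Call a path eligible if $\underline g_i^t$ is at most the threshold $C_r$ or $C_b$. Choose an eligible path with the largest $\bar f_i^t$, or any path if none is eligible.

Let $i^*$ be ideal. All regret and violation terms are then at most $1$. By (9), $i^*$ is eligible at time $t\ge1$ except with probability $t^{-2}$. When it is eligible, the chosen path $p$ has regret term at most
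$$(f_{i^*}-f_p)^+\le(f_{i^*}-\bar f_{i^*}^t)^++(\bar f_p^t-f_p)^+,$$
and violation term at most $(g_p-\underline g_p^t)^+$. Sum over $t$ using Lemma 1(a) and (b), applied with $L=1$ and with $f$ or $g$ in place of $b$. ∎
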